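# Limits of Routing-Aware Quantization for Maximum Inner Product Search with Gaussian Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverted file shows each partition only the queries that are routed to it. Local orthogonal decomposition (LOD), proposed by Wu, Guo, Kumar and Simcha, exploits this when quantizing residuals. We bound the number of bits that any quantizer can save in this way at a given mean squared inner product error. Queries are Gaussian, codes have variable length and a shared random seed, and savings are averaged over the probed partitions.

If a query probes the one center out of $m$ with the largest inner product, the saving is at most $\log_2m+O(\log\log m)$ bits per vector. This holds for all centers, residual distributions, dimensions and error targets. LOD with ideal component quantizers attains the leading term for random centers and Gaussian residuals in dimension $d$, when $\log d\ll\log m\ll d$.

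If a query probes its top $k$ centers, the saving is $O(\log^8m)$ for every $k$, and $O(\log^{3/2}m)$ when $k/m$ is fixed. These limits are specific to the routing rule. With quadratic routing scores, we construct examples that save $\Omega(\sqrt{d\log(m/k)})$ bits, the largest order that any router allows when $\log(m/k)\le d$.

## 1 Introduction

Maximum inner product search (MIPS) asks for the database vector $x\in\mathbb R^d$ that maximizes the inner product (IP) $q\cdot x$ with a query $q$. Large systems split the database into partitions, send each query to a few of them, and estimate IPs from short codes.

Wu et al. [1] observed that these steps interact. A query that reaches a partition tends to point toward its center, so quantization error in that direction is especially costly. Their method, LOD, quantizes this direction separately and more finely.

LOD uses only one direction of the conditional query distribution. A quantizer could use all $d$ directions and fit them jointly with the data. In this work we ask how much it could gain.

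### 1.1 Background

We use the following model of the inverted file framework [2].

- **Queries.** The query is $q\sim N(0,I_d)$.
- **Routers.** A router is a family of measurable sets $A_1,\dots,A_m$ such that every query lies in exactly $k$ of them. Partition $i$ is probed when $q\in A_i$. An *IP router* selects the $k$ largest scores $q\cdot c_i$, for arbitrary centers $c_i$, with ties broken by index. This is the router of [1], where $k$ is called $m_{ADC}$.
- **Residuals.** A residual $r$ in partition $i$ is independent of $q$. Its law $\nu_i$ is arbitrary with finite second moment. It may be the empirical distribution of a database.
- **Codes.** A code maps $r$ to a prefix-free binary string, from which a reconstruction $\hat r$ is computed. Encoder and decoder share a random seed. The *length* of the code is the expected number of bits. Its *error matrix* is $\Sigma=\mathbb E(r-\hat r)(r-\hat r)^T$.

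Let $p_i=\Pr(A_i)$ and $M_i=\mathbb E[qq^T\mid A_i]$, ignoring partitions with $p_i=0$. The *routed error* of a code in partition $i$ is
$$\mathbb E[(q\cdot r-q\cdot\hat r)^2\mid A_i]=\operatorname{tr}(M_i\Sigma).$$
Decoders that are nonlinear in $q$ cannot do better, because the conditional mean of $q\cdot r$ given the query, string and seed is linear in $q$.

We average over probed partitions, writing $\operatorname{avg}f_i=\sum_i(p_i/k)f_i$. Since $\sum_i1_{A_i}=k$, and by Jensen's inequality,
$$\operatorname{avg}M_i=I,\qquad \operatorname{avg}\ln(1/p_i)\le\ln(m/k).\tag{1}$$

Throughout, $C$ and $c$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_*$ is the nuclear norm. Scalar functions act on symmetric matrices through their eigenvalues.

### 1.2 The Saving from Routing

Let $R_\nu(M,D)$ be the infimum of the lengths of codes for $\nu$ with $\operatorname{tr}(M\Sigma)\le D$. Given error targets $D_i>0$, the *saving* is
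$$S=\operatorname{avg}\big[R_{\nu_i}(I,D_i)-R_{\nu_i}(M_i,D_i)\big].$$
The first term is the cost of meeting the target for an unconditioned query. The second is the cost for a query known to probe partition $i$. Both codes may be fitted to $\nu_i$, so $S$ isolates the value of the routing information.

### 1.3 Contributions

- For single-probe IP routing, we prove $S\le\log_2m+\log_2(1+\log_2m)+5$. An idealized LOD attains the leading term on random centers and Gaussian residuals when $\log d\ll\log m\ll d$.
- For top-$k$ IP routing, we prove $S=O(\log^8m)$, uniformly in $k$, $d$, the centers and the data. At a fixed probing fraction, such as the $1/10$ used in [1], the bound is $O(\log^{3/2}m)$. This is the main technical result.
- For arbitrary routers, we prove $S=O(1+\sqrt{d\log(m/k)}+\log(m/k))$ and give quadratic routers that attain the square-root term. With two partitions and one probe, IP routing saves at most 7 bits, while quadratic routing can save $\Omega(\sqrt d)$.

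## 2 Related Work

The closest work is [1]. It analyzes which single direction to quantize separately, assuming that the remaining errors are isotropic. It gives no limit for other quantizers, and we know of no later work that bounds $S$.

**Query-aware quantization.** Guo et al. [3] weight errors by the global query covariance. LoRANN [4] fits a score model to the queries routed to each cluster. Two other sources of gain are outside our question: adapting codebooks to each partition's data [5], and weighting queries by their score against the individual vector [6].

**Rate-distortion bounds.** Martinian, Wornell and Zamir [7] study the value of knowing the distortion measure. Ordentlich and Polyanskiy [8] determine limits for quantized inner products. For Gaussian sources, Harbuzova, Ordentlich and Polyanskiy [9] show that one codebook serves all weighting matrices within 0.11 bit per dimension, provided that the encoder knows the matrix. We treat only matrices produced by routing, but allow every source, and our bounds for IP routers are polylogarithmic per *vector*. Balasubramanian et al. [10] let the query choose which stored bits to read, whereas we charge for the whole code.

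**Gaussian geometry.** We need to control the matrices $\mathbb E[1_{A_i}(qq^T-I)]$. For a convex polytope, the negative of this trace is the total convex influence, which De, Nadimpalli and Servedio [11] bound logarithmically in the number of facets. Top-$k$ regions need not be convex, and we require nuclear norms relative to their small measures. Our proof combines sampling in the style of Clarkson and Shor [12] with Gaussian random restrictions, which originate in work of Kane (see [13]). Intersections of halfspaces are shown to simplify under such restrictions in [11]. We prove the form that we need, with very small failure probability, in the Appendix.

## 3 Methods

### 3.1 Refining a Code

Define
$$\Lambda(b)=b+\log_2(b+1)+5.$$
This function is increasing and concave. We use the channel simulation theorem of Li and El Gamal [14]. For any pair $(X,Y)$ with mutual information $b<\infty$ bits, there is a prefix-free code with a shared seed and length at most $\Lambda(b)$ whose encoder sees $X$ and whose decoder outputs $Y$ with exactly the prescribed joint law.

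Applying it to the usual Gaussian test channel gives the following tool.

**Lemma 1.** *Let $e$ be a random vector with $\mathbb Eee^T=\Sigma$, and let $0\prec N\preceq I$. There is a code for $e$ with error matrix $\Sigma^{1/2}N\Sigma^{1/2}$ and length at most $\Lambda(-\frac12\log_2\det N)$.*

We apply the lemma to the error $e=r-\hat r$ of an existing code and append the new string. The extra cost does not depend on the length of the existing code.

### 3.2 Idealized Local Orthogonal Decomposition

Let $u_i=c_i/|c_i|$. An *idealized LOD code* splits $r$ into its components along $u_i$ and orthogonal to $u_i$. It encodes them separately using Lemma 1, with $N$ a multiple of the identity on each. This keeps the decomposition of [1] and replaces its two practical quantizers by ideal ones.

## 4 Analysis

### 4.1 Removing the Dependence on the Data

For $M\succ0$ with eigenvalues $\lambda_j$, define
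$$b(M)=\frac12\sum_{\lambda_j<1}\log_2\frac1{\lambda_j},\qquad \bar b=\operatorname{avg}b(M_i).$$
The number $\bar b$ depends only on the router.

**Theorem 1.** *The following hold for every router, all residual laws and all targets.*

*(a) $S\le\Lambda(\bar b)$.*

*(b) Any codes with $\operatorname{tr}\Sigma_i\le D_i$ can be extended to codes with routed errors at most $D_i$, at an average extra length of at most $\Lambda(\bar b)$. The extension in partition $i$ uses nothing about the router except the number $t_i=\operatorname{tr}(M_i-I)_+$.*

Part (b) covers a stricter comparison, in which the baseline is also tested on routed queries. Codes that never see a center, and receive only one scalar budget per partition, come within $2\Lambda(\bar b)$ bits of the best routing-aware codes.

### 4.2 Limits for Inner Product Routing

Let $L=\ln\big(e\cdot\frac mk\cdot\min(d,m)\big)$, so that $1\le L\le1+2\ln m$.

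**Theorem 2.**

*(a) For every IP router with $k=1$, $\ \bar b\le\log_2m$.*

*(b) For every IP router and every $k$,*
$$\operatorname{avg}\|M_i-I\|_*\le C\min\Big\{L^8,\ \sqrt{m/k}\,L^{3/2}\Big\},$$
*and $\bar b$ obeys a bound of the same form.*

*(c) For every router, $\ \bar b\ln2\le\ln(m/k)+\sqrt{d\ln(m/k)}$.*

Three remarks help to interpret these bounds.

- If $m$ is polynomial in $d$, the saving per dimension under IP routing is at most $\operatorname{polylog}(d)/d$.
- Part (a) uses only convexity of the sets $A_i$. It also covers nearest-center routing and trees of hyperplane splits.
- The bounds extend by whitening to centered Gaussian queries with any nonsingular covariance. The baseline is then the best code for that global covariance, which is the objective of [3].

Part (c) treats each $A_i$ separately. To remove its $\sqrt d$ term, we use the fact that only $O(w)$ centers have rank within $w$ of the cutoff, whatever the query. We approximate each top-$k$ decision by a vote among $\kappa$ random single-probe contests. These votes misclassify $O(k/\sqrt\kappa)$ centers in total. After a random restriction, each vote can be evaluated with about $\kappa$ linear measurements, which costs a factor of $\sqrt\kappa$ in nuclear norm. The two factors cancel at every scale $\kappa$.

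## 5 Examples

### 5.1 Optimality of Local Orthogonal Decomposition

We first consider uniformly random centers, the model analyzed in [1].

**Theorem 3.** *Let all residuals have law $N(0,I_d)$.*

*(a) For every router, codes with routed error at most $D$ in every partition have average length at least*
$$\frac d2\log_2\frac dD-\log_2\frac mk.$$

*(b) Let $d\to\infty$ with $\ln d=o(\ln(m/k))$ and $\ln(m/k)=o(d)$. Use the IP router with independent uniform unit centers, and let $D=d/2$. With probability $1-o(1)$ over the centers, idealized LOD codes meet the target with average length at most*
$$\frac d2-(1-o(1))\log_2\frac mk.$$
*Moreover, $S\ge(1-o(1))\log_2(m/k)$.*

On these instances, one direction captures the entire leading-order saving. For $k=1$, Theorem 2(a) shows that no other centers, data or quantizer give a larger leading term.

At $k/m=1/10$, part (a) says that no scheme can go more than 3.33 bits per vector below the ordinary Gaussian rate-distortion function.

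### 5.2 Quadratic Routing

Routing scores need not be linear. The optimistic router of Bruch, Krishnan and Nardini [15], for example, includes the square root of a quadratic form in $q$. Quadratic scores can change the order of the saving.

**Theorem 4.** *Let $k,t,n$ be positive integers, $m=k2^t$ and $d=4tn$. There is a router that selects the top $k$ of $m$ positive semidefinite quadratic scores, together with one finitely supported residual law and one target shared by all partitions, such that*
$$S\ge c\sqrt{d\log_2(m/k)}-C\log d.$$

For large $d$, this matches Theorem 2(c) up to a constant factor.

The savings in both examples persist against a global code that is tested on routed queries. Indeed, if all partitions share a residual law and a code, then (1) shows that the average routed error is exactly $\operatorname{tr}\Sigma$.

## 6 Conclusion

For Gaussian queries and mean squared IP error, the routing information that LOD exploits is worth at most about $\log_2m$ bits per vector with one probe, and idealized LOD can attain this. With any number of probes, IP routing is worth only polylogarithmically many bits. Quadratic routing can be worth polynomially many.

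The multi-probe bounds are asymptotic, and we have not optimized their constants or exponents. We do not know whether $O(1+\log(m/k))$ holds for all $k$. Our results do not bound recall, or the gains on clustered non-Gaussian queries, so they are consistent with the experiments in [1].

## 7 Appendix

We begin with a standard entropy inequality. Let $\psi(x)=x-1-\ln x\ge0$. Condition a standard Gaussian on a set of measure $p$, and let $\mu$, $\Gamma$ and $M=\Gamma+\mu\mu^T$ be its mean, covariance and second moment. Its differential entropy is
$$\tfrac d2\ln(2\pi)+\tfrac12\operatorname{tr}M-\ln(1/p).$$
This is at most $\frac12\ln\det(2\pi e\Gamma)\le\frac12\ln\det(2\pi eM)$. Hence
$$|\mu|^2+\operatorname{tr}\psi(\Gamma)\le2\ln(1/p),\qquad \operatorname{tr}\psi(M)\le2\ln(1/p).\tag{2}$$
Since $\ln(1/x)=\psi(x)+1-x$, it follows that
$$\tfrac12\operatorname{tr}(I-M)_+\le b(M)\ln2\le\ln(1/p)+\tfrac12\operatorname{tr}(I-M)_+.\tag{3}$$

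### 7.1 Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Write $e=\Sigma^{1/2}x$ with $\mathbb Exx^T=I$. If $\Sigma$ is singular, give $x$ independent Gaussian coordinates in its kernel. For an independent standard Gaussian $g$, set
$$Y=(I-N)^{1/2}x+N^{1/2}g.$$
Then $\mathbb EYY^T=I$, so the Gaussian maximum entropy bound gives
$$I(e;Y)\le I(x;Y)\le-\tfrac12\log_2\det N.$$
Simulate $Y$ by [14] and output $\Sigma^{1/2}(I-N)^{1/2}Y$. The vector
$$x-(I-N)^{1/2}Y=Nx-(I-N)^{1/2}N^{1/2}g$$
has second moment $N^2+(I-N)N=N$, as required. ∎

**Theorem 1(a).** Take a code with $\operatorname{tr}(M_i\Sigma)\le D_i$, and refine its error using $N=\min(M_i,1)$. The new error matrix has trace
$$\operatorname{tr}(N\Sigma)\le\operatorname{tr}(M_i\Sigma)\le D_i.$$
The extra length is at most $\Lambda(b(M_i))$. Take infima, average, and use concavity of $\Lambda$.

**Theorem 1(b).** There is nothing to do if $t_i=0$ or $\Sigma_i=0$. Otherwise choose $\theta>0$ with $\operatorname{tr}(\Sigma_i-\theta I)_+=t_i\theta$, which is possible by continuity. Use Lemma 1 to reduce every eigenvalue $\sigma>\theta$ of $\Sigma_i$ to $\theta$. Here
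$$-\ln\det N=\sum_{\sigma>\theta}\ln(\sigma/\theta)\le t_i.$$
The new matrix satisfies $\Sigma'\preceq\theta I$ and $\operatorname{tr}\Sigma'=\operatorname{tr}\Sigma_i-t_i\theta$. Therefore
$$\operatorname{tr}(M_i\Sigma')\le\operatorname{tr}\Sigma'+\theta\operatorname{tr}(M_i-I)_+\le D_i.$$
The extra length is at most $\Lambda(t_i/(2\ln2))$. By (1) and (3),
$$\operatorname{avg}t_i=\operatorname{avg}\operatorname{tr}(I-M_i)_+\le2\bar b\ln2.$$
Concavity of $\Lambda$ completes the proof. ∎

### 7.2 Proof of Theorem 2(a) and (c)

For $k=1$, each $A_i$ is convex. A standard Gaussian conditioned on a convex set has covariance $\Gamma_i\preceq I$ [16]. Since $M_i\succeq\Gamma_i$, we obtain
$$b(M_i)\le-\tfrac12\log_2\det\Gamma_i.$$
The first inequality in (2) reads
$$\operatorname{tr}M_i-d-\ln\det\Gamma_i\le2\ln(1/p_i).$$
Averaging and applying (1) proves (a).

For $x\le1$ we have $\psi(x)\ge(1-x)^2/2$. Cauchy–Schwarz and (2) give $\operatorname{tr}(I-M_i)_+\le2\sqrt{d\ln(1/p_i)}$. Now (3), (1) and Jensen's inequality prove (c). ∎

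### 7.3 Three Lemmas for Multiple Probes

Let $w,z$ be independent standard Gaussians in $\mathbb R^d$. A *$Q$-measurement procedure* sees $w$, then observes at most $Q$ adaptively chosen linear functionals of $z$, and produces an output.

The first lemma is a Gaussian second-order analogue of the decision tree inequality of O'Donnell and Servedio [17].

**Lemma 2.** *If a $Q$-measurement procedure outputs $g\in[-1,1]$, then for every $\ell\ge1$,*
$$\big\|\mathbb E[g\,(zz^T-I)]\big\|_*\le8\sqrt{\ell(Q+\ell)}\,\big(\mathbb E|g|+e^{-\ell}\big).$$

*Proof.* Fix a symmetric $B$ of operator norm at most 1, with eigenvalues $\beta_j$. Put $h=z^TBz-\operatorname{tr}B$. Let $\mathcal F$ be generated by $w$ and the measurements, and let $Y=\mathbb E[h\mid\mathcal F]$. By duality, it suffices to bound $\mathbb E[gh]=\mathbb E[gY]$.

Let $f(x)=-x-\frac12\ln(1-2x)$. On $[-\frac14,\frac14]$ we have $0\le f(x)\le2x^2$, and $f$ increases away from zero on each side. For $|\xi|\le\frac14$,
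$$\mathbb Ee^{\xi h}=\exp\sum_jf(\xi\beta_j).$$

Given $\mathcal F$, the vector $z$ has the law of $y+Pz'$. Here $y$ is known, $P$ projects onto the orthogonal complement of the measured directions, and $z'$ is standard Gaussian. Thus
$$h-Y=2y^TBPz'+\big(z'^TPBPz'-\operatorname{tr}PBP\big).$$
Averaging over $z'\mapsto-z'$ shows that the linear term can only increase the exponential moment. So, if $\beta'_j$ are the eigenvalues of $B$ compressed to the range of $P$,
$$\mathbb E[e^{\xi(h-Y)}\mid\mathcal F]\ge\exp\sum_jf(\xi\beta_j')\ge\exp\Big(\sum_jf(\xi\beta_j)-4Q\xi^2\Big).$$
The last step is Cauchy interlacing, which loses at most the terms of the $Q$ largest and $Q$ smallest eigenvalues. Multiplying by $e^{\xi Y}$ and taking expectations gives $\mathbb Ee^{\xi Y}\le e^{4Q\xi^2}$.

Take $\xi=\frac14\sqrt{\ell/(Q+\ell)}$ and $s=2\ell/\xi=8\sqrt{\ell(Q+\ell)}$. Then
$$\mathbb E(|Y|-s)_+\le\frac2\xi e^{4Q\xi^2-\xi s}\le se^{-\ell}.$$
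Finally, $|gY|\le s|g|+(|Y|-s)_+$. ∎

The counting in the next proof is modeled on Razborov's proof of the switching lemma (see [18]). Its last step adapts the classical conversion of certificates into decision trees (see [19]).

**Lemma 3.** *Let $L\ge1$ and $K=\{x:a_j\cdot x\ge0\text{ for }j\le n\}$, with unit vectors $a_j$ and $n\le e^L$. Set*
$$T=\lceil20L\rceil,\qquad\theta=\frac1{16T^2},\qquad\delta=\frac{\theta^2}{32T},\qquad q=\sqrt{1-\delta}\,w+\sqrt\delta\,z.$$
*A $5T^3$-measurement procedure decides whether $q\in K$ with error probability at most $e^{-2L}$.*

*Proof.* We may assume that $K$ has nonempty interior, since otherwise the answer "no" is almost surely correct. Write $P_U$ for orthogonal projection onto a subspace $U$.

**Step 1: a vector and a subspace for each heavy face.** Call a face $F$ of $K$ *heavy* if its standard Gaussian measure within its own linear span is at least $e^{-T^2}$. For such a face, let $\mu_F$ be the mean of that Gaussian conditioned on $F$. This point lies in the relative interior of $F$. Let $U_F\subseteq\operatorname{span}F$ be spanned by the covariance eigenvectors with eigenvalue at least $1/4$.

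By (2) and $\psi(1/4)>1/2$, we have $|\mu_F|^2\le2T^2$, and $U_F$ has codimension at most $4T^2$ in $\operatorname{span}F$. The standard deviation of a nonnegative log-concave random variable is at most its mean [20]. Applied to $a_j\cdot x$ under the conditioned law, this gives
$$a_j\cdot\mu_F\ge\tfrac12|P_{U_F}a_j|\quad\text{for all }j.\tag{4}$$

Let $\mathcal U$ be the finite list of subspaces $U_F$ for heavy faces of codimension less than $T$. Each has codimension at most $5T^2$ in $\mathbb R^d$. Call $x$ *deep* if some $U\in\mathcal U$ satisfies
$$a_j\cdot x\ge\theta|P_Ua_j|\quad\text{for all }j.$$

**Step 2: the points of $K$ that are not deep have measure at most $e^{-7L}$.** Given $x\in K$, start with $x_0=x$ and $F_0=K$. For $t=0,\dots,T-1$, proceed as follows.

1. If $F_t$ is not heavy, stop.
2. Let $s_t=\sup\{s\ge0:x_t-s\mu_{F_t}\in F_t\}$. If $s_t>2\theta$, stop.
3. Otherwise $x_{t+1}=x_t-s_t\mu_{F_t}$ lies in a facet of $F_t$. Let $F_{t+1}$ be the first such facet in a fixed order.

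The number of possible chains $F_0\supset\dots\supset F_t$ with $t\le T$ is at most $(n+1)^T\le e^{T^2/10}$. For each chain, $\mathbb R^d$ is the direct sum of $\operatorname{span}F_t$ and the lines through $\mu_{F_0},\dots,\mu_{F_{t-1}}$. Moreover,
$$x=x_t+v,\qquad v=\sum_{u<t}s_u\mu_{F_u},\qquad |v|\le T\cdot2\theta\cdot\sqrt2T<1.$$

If the process stops by rule 2, then $x-2\theta\mu_{F_t}\in K$. By (4), $x$ is deep.

Next consider the points that stop by rule 1 with a given chain. The component of $x$ orthogonal to $\operatorname{span}F_t$ determines $v$. So each slice of this set parallel to $\operatorname{span}F_t$ lies in a translate of $F_t$ by a vector of length less than 1. For standard Gaussian measure $\gamma$, Cauchy–Schwarz gives $\gamma(A+v)\le\gamma(A)^{1/2}e^{|v|^2/2}$. Applying this in each slice and summing over chains bounds the measure of these points by
$$e^{T^2/10}e^{(1-T^2)/2}.$$

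It remains to treat the points that complete all $T$ steps. Discard those with $|x\cdot\mu_F|>2T^2$ for some heavy face of codimension less than $T$. They have measure at most $2e^{T^2/10-T^2}$.

On the remaining points with a given chain, apply the map $x_T+v\mapsto x_T+2v$. It is linear with determinant $2^T$. Since $|x\cdot v|\le T/4$ and $|v|<1$, it multiplies the Gaussian density by at least $e^{-T/4-1/2}$. Its image lies in the cone
$$F_T+\operatorname{cone}(\mu_{F_0},\dots,\mu_{F_{T-1}}).$$

These cones have disjoint interiors for different chains. Indeed, from an interior point, the ray in direction $-\mu_{F_0}$ leaves $F_0$ in the relative interior of $F_1$. This identifies $F_1$, and repeating the argument identifies the whole chain. The images therefore have total measure at most 1. Hence the remaining points have measure at most $2^{-T}e^{T/4+1/2}$.

Since $T\ge20L$, the three bounds sum to at most $e^{-7L}$.

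**Step 3: the procedure.** After $t$ rounds, the conditional law of $q$ is $N(y_t,\delta P_t)$, where $P_t$ projects onto the unmeasured directions. Define
$$\Pi_t=\{x:|a_j\cdot(x-y_t)|\le\tfrac\theta4|P_ta_j|\text{ for all }j\}.$$
The conditional probability that $q\notin\Pi_t$ is at most $2ne^{-\theta^2/(32\delta)}=2ne^{-T}$.

In round $t=0,\dots,T-1$, answer "no" if $\Pi_t$ contains no deep point. Otherwise take the first $U\in\mathcal U$ that witnesses a deep point of $\Pi_t$, let $x$ be the least-norm such point, and measure $z$ along a basis of $U^\perp$.

Mark constraint $j$ as *cleared* if $a_j\cdot x>\frac\theta2|P_ta_j|$. In that case $a_j\cdot q>0$ whenever $q\in\Pi_t$. If $j$ is not cleared in this round, then
$$|P_{t+1}a_j|\le|P_Ua_j|\le\frac{a_j\cdot x}\theta\le\tfrac12|P_ta_j|.$$
After $T$ rounds, every constraint that was never cleared has $|P_Ta_j|\le2^{-T}$. Answer "yes" exactly when $y_T$ satisfies all of these constraints.

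The answer is correct unless one of three events occurs:

- $q$ lies in $K$ and is not deep;
- $q\notin\Pi_t$ at some stage $t\le T$ that is reached;
- $|a_j\cdot q|\le2^{-T}$ for some $j$.

Their total probability is at most $e^{-7L}+2n(T+1)e^{-T}+n2^{-T}\le e^{-2L}$. ∎

We now describe the votes. Say that $j$ *beats* $i$ if $j$ comes before $i$ in the score order, with ties broken by index. Let $\rho_i(q)$ count the indices that beat $i$. These ranks form a permutation of $0,\dots,m-1$, and $A_i=\{\rho_i<k\}$.

Put $n=\lfloor m/k\rfloor$. A *contest* is a list of $n$ independent uniform indices, and $i$ *passes* it if none of them beats $i$. Given $q$, this has probability $\varphi(\rho_i)$, where $\varphi(x)=(1-x/m)^n$. Let $\tau=\varphi(k-\frac12)$. Draw a sequence of independent contests, and let $Z_i^\kappa(q)$ indicate that $i$ passes more than $\tau\kappa$ of the first $\kappa$.

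**Lemma 4.** *For every $q$ and every integer $\kappa\ge1$, $\ \sum_i\Pr(Z_i^\kappa(q)\ne1_{A_i}(q))\le Ck/\sqrt\kappa$.*

*Proof.* If $n=1$, then $|\varphi'|=1/m>1/(2k)$ at all ranks. If $n\ge2$, then $k/m\le1/2$ and $n\ge m/(2k)$. In that case, on $[0,3k/2]$,
$$\varphi\ge\Big(1-\frac{3k}{2m}\Big)^{m/k}\ge\frac1{16},\qquad|\varphi'|\ge\frac1{32k}.$$
For a rank $x$ in these ranges, Hoeffding's inequality bounds the error probability by $\exp(-c\kappa(x-k+\frac12)^2/k^2)$. The distances $|x-k+\frac12|$ are positive half-integers, so comparison with an integral bounds the sum by $Ck/\sqrt\kappa$.

For $n\ge2$ and $x>3k/2$, we have $\tau-\varphi(x)\ge1/64$ and $\varphi(x)/\tau\le16e^{-x/(2k)}$. By Hoeffding's and Markov's inequalities, the error probability is at most
$$\min\{e^{-c\kappa},16e^{-x/(2k)}\}\le4e^{-c\kappa/2}e^{-x/(4k)}.$$
These terms sum to at most $Cke^{-c\kappa/2}$. ∎

### 7.4 Proof of Theorem 2(b)

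For a bounded function $g$, write $\mathcal H(g)=\mathbb E_q[g(q)(qq^T-I)]$. Then
$$k\cdot\operatorname{avg}\|M_i-I\|_*=\sum_i\|\mathcal H(1_{A_i})\|_*.$$
These matrices are supported on the span of the centers, so we may assume $d\le m$. Then $e^L=emd/k$. In particular,
$$me^{-L}\le k/d,\qquad 2d\le e^L,\qquad n\le e^L.$$

Let $J=\lceil\log_2d\rceil$, so that $d\le2^J\le2d$ and $J+1\le CL$. Decompose
$$1_{A_i}=\sum_{l=0}^Jg_{i,l}+g_{i,*},$$
where $g_{i,0}=Z_i^1$, $\ g_{i,l}=Z_i^{2^l}-Z_i^{2^{l-1}}$ for $l\ge1$, and $g_{i,*}=1_{A_i}-Z_i^{2^J}$. All these functions take values in $[-1,1]$. By Lemma 4, with expectation over the query and the contests,
$$\sum_i\mathbb E|g_{i,l}|\le Ck2^{-l/2},\qquad\sum_i\mathbb E|g_{i,*}|\le Ck/\sqrt d.\tag{5}$$
Below we apply Lemma 2 with $\ell=L$ for fixed contests, and then average over the contests.

**The remainder.** Taking $z=q$ and measuring all $d$ coordinates gives
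$$\sum_i\mathbb E\|\mathcal H(g_{i,*})\|_*\le8\sqrt{L(d+L)}\,\big(Ck/\sqrt d+k/d\big)\le CkL.$$

**The bound $\sqrt{m/k}\,L^{3/2}$.** The function $g_{i,l}$ depends on at most $n2^l$ linear functionals of $q$. Since $k/d\le2k2^{-l/2}$, Lemma 2 and (5) give
$$\sum_i\mathbb E\|\mathcal H(g_{i,l})\|_*\le Ck2^{-l/2}\sqrt{L(n2^l+L)}\le Ck\big(\sqrt{nL}+L2^{-l/2}\big).$$
Summing over $l$ and adding the remainder gives $Ck\sqrt n\,L^{3/2}$.

**The bound $L^8$.** Write $q=\sqrt{1-\delta}\,w+\sqrt\delta\,z$ as in Lemma 3, so that $1/\delta\le CL^5$. Since $\mathbb E[zz^T-I\mid q]=\delta(qq^T-I)$,
$$\delta\,\mathcal H(g)=\mathbb E[g(q)(zz^T-I)].$$

Up to a null set, the queries for which $i$ passes a fixed contest form either the empty set or a cone with at most $n$ constraints. Run the procedure of Lemma 3 for each of the first $2^l$ contests. With at most $CL^32^l$ measurements, we obtain an output $\hat g_{i,l}\in[-1,1]$ such that
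$$\Pr(\hat g_{i,l}\ne g_{i,l})\le2de^{-2L}\le e^{-L}.$$

For symmetric $B$ of operator norm at most 1, the variance of $z^TBz$ is at most $2d$. Hence Cauchy–Schwarz gives
$$\big\|\mathbb E[(g_{i,l}-\hat g_{i,l})(zz^T-I)]\big\|_*\le4de^{-L}.$$
Applying Lemma 2 to $\hat g_{i,l}$ yields
$$\delta\|\mathcal H(g_{i,l})\|_*\le CL^22^{l/2}\big(\mathbb E_q|g_{i,l}|+2e^{-L}\big)+4de^{-L}.$$
By (5), the right side sums over $i$ to at most $CkL^2$ in expectation. Dividing by $\delta$, summing over $l$ and adding the remainder gives $CkL^8$.

This proves the nuclear norm bound. The bound on $\bar b$ follows from (3), (1) and $\ln(m/k)\le L$. ∎

### 7.5 Proof of Theorem 3

**Part (a).** The length of a code is at least the mutual information between $r$ and the pair consisting of string and seed. For $r\sim N(0,I)$, this is at least $-\frac12\log_2\det\Sigma$. If $\operatorname{tr}(M\Sigma)\le D$, the arithmetic-geometric mean inequality gives $\det(M\Sigma)\le(D/d)^d$. Thus
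$$R_\nu(M,D)\ge\frac d2\log_2\frac dD+\frac12\log_2\det M.\tag{6}$$
By (1) and (2), $\operatorname{avg}(-\ln\det M_i)=\operatorname{avg}\operatorname{tr}\psi(M_i)\le2\ln(m/k)$. This proves (a).

**Part (b).** Membership in $A_i$ depends only on the direction of $q$, so $\operatorname{tr}M_i=d$. Let $\lambda_i=u_i^TM_iu_i$, and let $\alpha_i$ be the point of $[1,d/2]$ nearest to $\lambda_i$. Use the idealized LOD code whose error variances along $u_i$ and in each orthogonal direction are
$$\sigma_\parallel=\frac1{2\alpha_i},\qquad\sigma_\perp=\frac{d-1}{2(d-\alpha_i)}.$$
These satisfy $\sigma_\parallel\le\frac12\le\sigma_\perp<1$.

The two errors are independent and centered, so the routed error is $\lambda_i\sigma_\parallel+(d-\lambda_i)\sigma_\perp$. It equals $d/2$ when $\lambda_i\le d/2$. It is at most $d/2$ otherwise, because $\sigma_\parallel\le\sigma_\perp$. By Lemma 1, the length is at most
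$$\frac d2+\frac12\log_2\alpha_i+\frac{d-1}2\log_2\Big(1-\frac{\alpha_i-1}{d-1}\Big)+C\log d\ \le\ \frac d2-\frac{\alpha_i}{2\ln2}+C'\log d.\tag{7}$$

It remains to bound $\operatorname{avg}\alpha_i$. Put $\ell=\ln(m/k)$, fix $\varepsilon\in(0,1)$, and let $s=\sqrt{2(1-\varepsilon)\ell/d}=o(1)$. A spherical cap has at least the area of its base. So a random center has cosine at least $s$ with $q$ with probability at least
$$cd^{-1/2}(1-s^2)^{d/2}=e^{-(1-\varepsilon+o(1))\ell}.$$
The number of such centers is binomial, with mean at least $ke^{\varepsilon\ell/2}$ for large $d$. By Chebyshev's inequality, it is at least $k$ with probability $1-o(1)$. Also $|q|^2\ge(1-\varepsilon)d$ with probability $1-o(1)$.

Let $E$ be the event that every probed center has $(q\cdot u_i)^2\ge a$, where $a=2(1-\varepsilon)^2\ell$. By Markov's inequality, with probability $1-o(1)$ the centers satisfy $\Pr_q(E)=1-o(1)$. For large $d$ we have $a\le d/2$, and hence $\alpha_i\ge a\Pr(E\mid A_i)$. Therefore
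$$\operatorname{avg}\alpha_i\ge a\Pr\nolimits_q(E).$$
Letting $\varepsilon\to0$ slowly gives $\operatorname{avg}\alpha_i\ge(2-o(1))\ell$. Now (7) and $\ln d=o(\ell)$ give the length bound. The bound on $S$ follows because $R_\nu(I,d/2)\ge d/2$ by (6). ∎

### 7.6 Proof of Theorem 4

**The router.** Split $q$ into $t$ pairs of blocks $(q_{j,0},q_{j,1})$, each block of dimension $2n$. For each $\omega\in\{0,1\}^t$, give $k$ partitions the score
$$\sum_{j=1}^t|q_{j,\omega_j}|^2.$$
Almost surely, the router selects the $k$ partitions whose pattern picks the longer block in every pair.

By symmetry, $M_i$ equals $(1+\varepsilon)I$ on the blocks picked by partition $i$ and $(1-\varepsilon)I$ on the others. Here
$$\varepsilon=\frac{\mathbb E|X-X'|}{4n}$$
for independent $X,X'\sim\chi^2_{2n}$. The difference $X-X'$ has second moment $8n$ and fourth moment $O(n^2)$. Hölder's inequality therefore gives $\varepsilon\ge c/\sqrt n$.

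**The residuals.** Divide every block into $n$ planes. In each plane, let $r$ be uniform on the three vertices of an equilateral triangle inscribed in the unit circle, independently across planes. We use the linear piece of this source's rate-distortion curve, which reflects the first-order transition of the three-state Potts model [21].

For a law $\pi$ on the triangle, let $\mu(\pi)$ be its mean, and let $\pi_0$ be the uniform law. Define, in nats,
$$s=\inf_{\pi\ne\pi_0}\frac{\mathrm{KL}(\pi\|\pi_0)}{|\mu(\pi)|^2}.$$
We have $|\mu(\pi)|^2=\frac32|\pi-\pi_0|^2$, so the ratio tends to 1 as $\pi\to\pi_0$. At $\pi=(\frac23,\frac16,\frac16)$ it equals $\frac43\ln2<1$. By compactness, the infimum is attained at some $\pi^*\ne\pi_0$. Both $s$ and $a=|\mu(\pi^*)|^2$ are therefore positive absolute constants.

**A routing-aware code.** In one plane, consider the channel with three equally likely outputs whose posteriors are the three rotations of $\pi^*$. These posteriors average to $\pi_0$, so the channel is consistent with the source. It carries $sa$ nats, and its posterior mean has squared error $1-a$.

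Simulate the product of these channels on the $tn$ planes of the picked blocks, and reconstruct the other planes as zero. The length is at most $\Lambda(satn/\ln2)$. The routed error is
$$D=tn\big[(1+\varepsilon)(1-a)+(1-\varepsilon)\big]=2tn-atn(1+\varepsilon).$$
We take this as the target in every partition.

**Every code for unconditioned queries is longer.** Let $W$ be the string and seed of a code with $\operatorname{tr}\Sigma\le D$, and let $r_1,\dots,r_{2tn}$ be the planar components of $r$. By their independence and the definition of $s$, in nats,
$$I(r;W)\ge\sum_jI(r_j;W)\ge s\sum_j\mathbb E\big|\mathbb E[r_j\mid W]\big|^2\ge s(2tn-D)=satn(1+\varepsilon).$$
Subtracting the length of the routing-aware code gives
$$S\ge\frac{satn\,\varepsilon}{\ln2}-C\log d\ge ct\sqrt n-C\log d.$$
Since $t\sqrt n=\frac12\sqrt{d\log_2(m/k)}$, the theorem follows. ∎
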